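# A Threshold at Ring Traffic: The Handshake Cost of Inexact Averaging with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle-Exchange SGD saves handshakes by replacing the exact average of Ring-AllReduce with an inexact one. We determine how far this trade can go. We consider linear, mean-preserving protocols with nonnegative, data-independent weights, in which a worker sends at most one message and receives at most one per handshake. Suppose that $n$ workers send $c$ vectors each on average and must reduce their expected squared disagreement by a large factor $m$. Let $\gamma=\min\{c,2\}-1+1/m$, and let $n$ be at least a constant times $m/\gamma$. For $1\le c\le2$, the least number of handshakes is
$$\Theta\Big(\log m+\sqrt m\,\big((2-c)/\gamma\big)^{3/2}\Big).$$
The traffic of Ring-AllReduce, $c=2$, is therefore the threshold between polynomial and logarithmic latency. At the threshold the optimum is $\frac43\log_2m\pm O(\log\log m)$, a third less than exact averaging in equal groups needs. We determine the optimum to the same precision for all $c>2$. For fixed $c<2$, the $\Omega(\sqrt m)$ lower bound extends to coordinatewise protocols with signed weights and bounded error amplification. It fails if the amplification is unrestricted.

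## 1 Introduction

Data-parallel training averages one vector per worker in every iteration. Suppose that this step takes $T$ rounds, called *handshakes*, and that each worker sends $c$ vectors of size $\mathcal G$ in total. With bandwidth $\nu$, latency $t_\tau$ and balanced loads, it lasts
$$c\,\mathcal G/\nu+T\,t_\tau. \tag{1}$$
Ring-AllReduce has $c\approx2$ and $T\approx2n$. The Shuffle-Exchange SGD (SESGD) of Yang et al. [1] runs the ring inside random groups of size $\sqrt n$. It keeps $c\approx 2$ and lowers $T$ to about $2\sqrt n$. In return, it only divides the squared disagreement between workers by a factor $m\approx\sqrt n$. This raises the question of which triples $(T,c,m)$ are possible.

Earlier work approaches the question from two sides.

On the side of *exact averaging*, Patarasuk and Yuan [2] show that the ring has optimal traffic among algorithms that forward partial sums, and Zhou and Sun [3] bound the rate when coding is allowed. Halving and doubling attain the ring's traffic in $2\lceil\log n\rceil$ handshakes [4, 5]. Hybrid algorithms spend extra traffic to approach $\log n$ handshakes [6, 7]. Czumaj, Gąsieniec and Pelc [8] study the related trade-off between time and calls in all-to-all information exchange.

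On the side of *inexact averaging*, randomized gossip [9, 10], one-peer graphs [11, 12] and Moshpit's changing groups [13] have known contraction rates. These rates enter the analysis of decentralized SGD [14, 15]. We know of no earlier matching bounds in all three quantities.

This paper supplies such bounds for *gossip protocols*, meaning linear protocols with nonnegative weights as defined in Section 2. The class includes SESGD, the uncoded algorithms of [2, 4–7], and products of one-peer doubly stochastic matrices. For large $m$, and $n$ at least a constant times $m/\gamma$, our contributions are as follows.

1. We introduce *Carrier Exchange*. It needs $O(\sqrt m)$ handshakes at any fixed traffic $c>1$, and $\frac43\log m+O(\log\log m)$ at traffic $2$.
2. We determine the optimal number of handshakes of a gossip protocol for every $c\ge1$. The bounds match within a constant factor for $c\le2$, and within an additive $O(\log\log m)$ for $c\ge2$ (Theorem 1).
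3. We show that the threshold at $c=2$ persists for numerically stable coordinatewise protocols with signed weights (Theorem 2).

In the setting of [1], the $2\sqrt n$ handshakes can thus be reduced to about $\frac23\log n$ with the same traffic and mixing factor. Alternatively, the traffic can be nearly halved with $O(n^{1/4})$ handshakes. Logarithms are in base 2.

## 2 Background and Motivation

### 2.1 Averaging Protocols

Worker $i$ holds $x_i\in\mathbb R^d$ and outputs $y_i\in\mathbb R^d$. In each handshake, it sends at most one message and receives at most one. Any two workers may communicate. A message is a list of real numbers, each of which we call a *transfer*.

Each transfer is a linear combination of the sender's input entries and the transfers it received in earlier handshakes. Outputs are formed in the same way. The schedule and coefficients may depend on a shared random seed, but not on the inputs. For every seed we require that $\sum_iy_i=\sum_ix_i$, and that equal inputs are returned unchanged. A *gossip protocol* is one whose coefficients are all nonnegative.

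The *traffic* is the expected number of transfers divided by $nd$. The protocol has *mixing factor* $m$ if, for all inputs with mean $\bar x$,
$$\mathbb E\sum_i\|y_i-\bar x\|^2\le\frac1m\sum_i\|x_i-\bar x\|^2. \tag{2}$$

Let $T^\star(n,m,c)$ be the least number of handshakes of a gossip protocol with mixing factor $m$ and traffic at most $c$. All our bounds on it hold for every $d$. We take $c\ge1$, since otherwise a fraction $1-c$ of the entries is never updated.

### 2.2 Shuffling and Variance

A *scalar protocol* is a deterministic protocol with $d=1$. It computes $y=Wx$, where the rows and columns of $W$ sum to one. Its *variance* is
$$v=\|W\|_F^2/n.$$
The random shuffle of [1] makes this single number the relevant measure of quality.

**Lemma 1.**

(a) Run a scalar protocol of variance $v\le1$ on every coordinate, after a uniformly random relabeling of the workers. The result has mixing factor $1/v$.

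(b) Suppose a gossip protocol has $T$ handshakes, traffic at most $c$ and mixing factor $m\le n$. For every $c'>c$, there is a scalar gossip protocol, on some number of workers, with $T$ handshakes, traffic at most $c'$ and variance at most $2/m$.

All proofs are in the appendix.

### 2.3 Why Two Vectors Matter

A worker must send its input away, and it must receive a well-mixed output. If separate transfers do these two jobs, the traffic is $2$. Below $2$, many transfers must do both jobs at once.

Such a transfer passes the sender's input straight into the receiver's output. This is harmless only if the input is diluted by the mass of many other workers. The total mass is $n$, and each unit of it moves at most $T$ times. For fixed $c<2$, the typical dilution is therefore $O(T)$, which leaves variance $\Omega(1/T^2)$. Section 3 gives a protocol that attains this dilution, and Section 4 makes the obstruction precise.

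## 3 Carrier Exchange

### 3.1 The Protocol

Divide the workers into $K$ *lanes*, where $K\ge2$ is a power of two. Each lane has $P=\lfloor n/K\rfloor$ regular workers and at most one *spare*. The regular workers consist of $B$ *base workers*, one of whom is the *leader*, and $R$ *strands* of $\ell$ *relays* each. Thus $P=B+R\ell$. We require $R\le B$.

The base workers pool their inputs into a value $z$, the *carrier*. It then visits the relays. In an *exchange*, each current holder of a carrier averages it with the corresponding holder in the lane whose index differs in one bit. Successive exchanges cycle through the $\log K$ bits.

**Algorithm 1: Carrier Exchange, with further integer parameters $h,q\ge1$**

1. Shuffle the workers using the shared seed.
2. In each lane, gather the mean $z$ of the base inputs at the leader along a binomial tree.
3. Perform $h$ exchanges.
4. If the lane has a spare with input $x$, the leader and the spare swap $z$ and $x$. The spare outputs $z$, and the leader sets $z\leftarrow z+(x-z)/B$.
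5. The leader sends $z$ to the first relay of one strand. That relay broadcasts it to the first relays of the other strands along a binomial tree.
6. On each strand, each relay in turn outputs the value $z$ it received, sets $z\leftarrow z+\frac RB(x-z)$ with its own input $x$, and passes $z$ to the next relay, if any. After every $q$-th update except the last update, perform one exchange before passing $z$ on.
7. The last relays gather the mean of their $R$ carriers along a binomial tree and send it to the leader.
8. Perform $h$ exchanges. Broadcast the result to the base workers, who output it.

Steps 2, 3 and 8 come from hybrid AllReduce [6]. Conservation of mass is the principle behind push-sum [9], and averaging along a route appears in [16]. The feature we exploit is that the carrier visits each relay only once, delivering its output and collecting its input in the same visit.

### 3.2 Cost Guarantee

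**Lemma 2.** Steps 2–8 form a scalar gossip protocol. With $\phi=(R\ell+1)/P\le1$, it satisfies
$$T\le2\log B+2\log R+2h+2\ell+5, \tag{3}$$
$$c\le\frac{2B+2h+R\big(\ell+1+\lfloor(\ell-1)/q\rfloor\big)}{P}, \tag{4}$$
$$v\le\frac1{KB}+\frac{4^{-h}}B+\frac{4Rq\,2^{-h}}{B^2}+\phi\Big(\frac R{KB}+\frac{2^{-h}}B+\frac{4qR^2}{B^2}\Big). \tag{5}$$
If $K\mid n$ and $P\mid d$, the protocol can be run on vectors so that all workers send equal amounts in each handshake. Its running time is then given by (1).

Below the threshold we use one long strand per lane. At the threshold we use $O(\log m)$ strands of length two, and the transfers they save pay for the exchanges.

### 3.3 Convergence Guarantee

The following standard estimate, in the style of [14, 15], shows how the mixing factor enters training. Let $f=\frac1n\sum_if_i\ge f^\star$, with each $f_i$ being $L$-smooth. Assume that the stochastic gradients are unbiased and conditionally independent, with variance at most $\sigma^2$ and second moment at most $M^2$. The workers start at the same point. Each iteration consists of a local SGD step and a run of the protocol with a fresh seed.

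**Lemma 3.** If the mixing factor is $m\ge4$ and the step size is $\eta\le1/L$, then after $N$ iterations
$$\frac1N\sum_{t<N}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2(f(\bar x_0)-f^\star)}{\eta N}+\frac{\eta L\sigma^2}{n}+\frac{4\eta^2L^2M^2}{m}.$$

SESGD and Carrier Exchange therefore share this guarantee when their mixing factors agree.

## 4 Optimality

### 4.1 Nonnegative Weights

**Lemma 4.** Let a scalar gossip protocol have $T\ge1$ handshakes, traffic at most $c$ and variance at most $v$, where $c\ge1$ and $v\le1$. Put $\theta=(T^2v)^{1/3}$.

(i) $2-c\le3\theta$.

(ii) If $\zeta:=c-1+v\le1/100$, then $T=\Omega(\zeta^{-3/2}v^{-1/2})$.

(iii) We have $1/v\le2^T$ and
$$1/v\le3(T+1)2^{T/2}+2\big((c-2)_++4\theta\big)2^T+2v\,2^{3T/2}. \tag{6}$$

Parts (i) and (ii) hold even if a worker may have any number of partners per handshake.

Together with Lemma 2, this gives the main result.

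**Theorem 1.** There are absolute constants $m_0$ and $C$ such that the following holds. Let $m\ge m_0$, $c\ge1$, $\gamma=\min\{c,2\}-1+1/m$ and $n\ge Cm/\gamma$.

(a) If $c\le2$, then
$$T^\star(n,m,c)=\Theta\left(\log m+\sqrt m\Big(\frac{2-c}{\gamma}\Big)^{3/2}\right).$$

(b) If $c\ge2-m^{-1/3}/100$, then with $\delta=\min\{1,\max\{c-2,\,m^{-1/3}\}\}$,
$$T^\star(n,m,c)=\log m+\log(1/\delta)\pm O(\log\log m).$$

All implied constants are absolute.

### 4.2 Signed Weights

Negative coefficients might cancel the contamination described in Section 2.3. We show that this helps substantially only if errors are strongly amplified.

A protocol is *coordinatewise* if, for every seed, it runs one scalar protocol per coordinate. It is *$\kappa$-stable*, for $\kappa\ge1$, if for every seed:

- inputs in $[-1,1]$ produce transfers in $[-\kappa,\kappa]$;
- adding errors of size at most $1$ to the transfers of any one handshake changes each later transfer and each output by at most $\kappa$.

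Gossip protocols are coordinatewise and $1$-stable once useless transfers are deleted and the rest are scaled to be convex combinations.

**Theorem 2.** For every $\varepsilon\in(0,1]$ there is a constant $a(\varepsilon)$ with the following property. Every $\kappa$-stable coordinatewise protocol with real coefficients, traffic at most $2-\varepsilon$ and mixing factor $m\in[2,n]$ has
$$T\ge\sqrt m\,\big/\,(2\kappa)^{a(\varepsilon)}.$$
This holds with any number of partners per handshake.

Some stability assumption is necessary.

**Proposition 1.** Fix $c\in(1,2)$, and let $n$ be a large power of two. With unrestricted real coefficients, traffic $c$ and $O(\log n)$ handshakes suffice for mixing factor $\Omega(n)$. The constants depend on $c$.

### 4.3 Results Analysis

**Four regimes.** Under the assumptions of Theorem 1, the optimum is as follows.

| Traffic | Optimal number of handshakes |
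|---|---|
| $c=1$ | $\Theta(m^2)$ |
| fixed $c\in(1,2)$ | $\Theta(\sqrt m)$ |
| $c=2$ | $(\frac43+o(1))\log m$ |
| fixed $c>2$ | $(1+o(1))\log m$ |

**Comparison with exact groups.** Exact averaging in groups of size $g$, at traffic at most $2$, requires $2\log g-O(\log\log g)$ handshakes of a scalar gossip protocol. Appendix C gives the short argument; see [8] for related bounds. The constant $\frac43$ therefore cannot be reached by running a better gossip AllReduce inside equal groups.

**Comparison with SESGD.** Let $n$ be a large square. SESGD with $\sqrt n$ groups has mixing factor $\sqrt n+1$. Every row below attains this factor. By Theorem 1, the last three rows are optimal among gossip protocols, to the precision shown.

| Protocol | Traffic | Handshakes |
|---|---|---|
| SESGD with rings [1] | $2-2/\sqrt n$ | $2(\sqrt n-1)$ |
| SESGD with halving and doubling [5] | $2-2/\sqrt n$ | $\log n+O(1)$ |
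| Carrier Exchange | $2-2/\sqrt n$ | $\frac23\log n+O(\log\log n)$ |
| Carrier Exchange | fixed $c\in(1,2)$ | $\Theta(n^{1/4})$ |
| Carrier Exchange | $1+n^{-1/6}$ | $\Theta(\sqrt n)$ |

## 5 Conclusion

For gossip protocols on sufficiently many workers, we have determined the trade-off among handshakes, traffic and mixing. Sending a constant fraction less than Ring-AllReduce raises the number of handshakes from logarithmic to polynomial in the mixing factor. At the ring's own traffic, inexact averaging saves a third of the handshakes that exact groups need.

The lower bounds concern one averaging step, with traffic counted in real numbers. They do not cover quantized or data-dependent protocols, and they are not bounds on total training time.

## Broader Impact

This work is theoretical and reports no experiments. It may inform the choice of averaging schedules on slow networks. We have not optimized the constants, so the gains proved here are asymptotic.

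## Appendix A: Shuffling and Convergence

**Proof of Lemma 1.** Put $W_0=W-\mathbf1\mathbf1^\top/n$, so that $\|W_0\|_F^2=nv-1$.

(a) Average $W_0^\top W_0$ over all relabelings. The result commutes with every permutation and annihilates $\mathbf1$, so it is a multiple of $I-\mathbf1\mathbf1^\top/n$. Comparing traces shows that the multiple is $(nv-1)/(n-1)\le v$.

(b) Fix the seed. Delete every transfer that lies on no chain of positive coefficients from an input entry to an output entry. No such chain joins two different coordinates, since otherwise giving all workers the same standard basis vector would produce a wrong output. The protocol therefore splits into one scalar protocol per coordinate.

Choose a random seed and a uniformly random coordinate. The resulting scalar protocol has expected traffic at most $c$. Summing (2) over the inputs with a single entry equal to one gives $\mathbb E\|W_0\|_F^2\le(n-1)/m$. Hence its expected variance is less than $2/m$.

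Run many independent samples of this scalar protocol on disjoint sets of workers. The traffic and variance of the union are the sample means. By the law of large numbers, some realization satisfies both bounds. ∎

The last two paragraphs also apply to coordinatewise protocols with signed coefficients, and they preserve $\kappa$-stability.

**Proof of Lemma 3.** Let $D_t^2=\frac1n\mathbb E\sum_i\|x_{i,t}-\bar x_t\|^2$. By (2) and Minkowski's inequality, $D_{t+1}\le(D_t+\eta M)/\sqrt m$. Since $D_0=0$, we get $D_t\le2\eta M/\sqrt m$.

The protocol preserves the mean. Put $u_t=\frac1n\sum_i\nabla f_i(x_{i,t})$. Smoothness and $\eta\le1/L$ give
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\eta2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac\eta2\mathbb E\|\nabla f(\bar x_t)-u_t\|^2+\frac{L\eta^2\sigma^2}{2n}.$$
The third term is at most $\eta L^2D_t^2/2$. Summing over $t$ proves the claim. ∎

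## Appendix B: Upper Bounds

**Proof of Lemma 2.**

*Validity.* All coefficients are nonnegative, and every carrier and output is a convex combination of inputs. Give a leader's carrier mass $B$ and a strand's carrier mass $B/R$. Consider the sum of the mass-weighted carriers, the outputs already fixed, and the inputs not yet collected. Every step preserves this sum, so $\sum_iy_i=\sum_ix_i$.

*Costs.* The costs per lane are as follows. Adding them gives (3) and (4).

| Part | Handshakes | Transfers |
|---|---|---|
| Base gather and broadcast | $2\lceil\log B\rceil$ | $2(B-1)$ |
| Exchanges in steps 3 and 8 | $2h$ | $2h$ |
| Step 4 | $1$ | at most $2$ |
| Steps 5 and 7 | $2+2\lceil\log R\rceil$ | $2R$ |
| Step 6 | $\ell-1+\lfloor\frac{\ell-1}q\rfloor$ | $R\big(\ell-1+\lfloor\frac{\ell-1}q\rfloor\big)$ |

*Variance.* Fix an output and a position within a lane. Suppose that inputs at this position enter with weight $w$ and then pass through $j$ exchanges. These exchanges average over $\min\{2^j,K\}$ lanes, and later updates only decrease coefficients. So at most $\min\{2^j,K\}$ inputs at this position contribute, each with coefficient at most $w/\min\{2^j,K\}$. Moreover, since all coefficients sum to one, the sum of squares over any set of them is at most the largest one in that set.

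Consider the output of a relay or spare. We split its squared coefficients into three classes.

- Inputs with $2^j\ge K$ contribute at most $R/(KB)$.
- The other base inputs have $j\ge h$ and contribute at most $2^{-h}/B$.
- The remaining inputs occupy at most $q+1$ positions for each $j\ge0$. They contribute at most $(q+1)(R/B)^2\sum_j2^{-j}\le4qR^2/B^2$.

For the output of a base worker, the mean in step 7 makes the effective entry weight $1/B$ for every input. Base inputs have $j\ge2h$. The other inputs occupy at most $Rq+1$ positions for each $j\ge h$. The three classes now contribute at most $1/(KB)$, $4^{-h}/B$ and $4Rq2^{-h}/B^2$.

Relays and spares form at most a fraction $\phi$ of the workers, which proves (5).

*Balance.* If $K\mid n$, label the workers by $\mathbb Z_2^{\log K}\times\mathbb Z_P$. In each lane, list the base workers first, then the first relays of all strands, then the second relays, and so on. With the usual binomial trees, all messages of one handshake follow the same translation of this group.

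Split the vector into $P$ equal slices, and run the $P$ cyclic translates of the protocol on them. In each handshake, all slices use the same partners, and all workers carry the same load. ∎

**Proof of the upper bounds in Theorem 1.** By Lemma 1(a), it suffices to obtain $v\le1/m$.

Each case below specifies an integer $P_0$. Let $K$ be the largest power of two with $KP_0\le n$. Then $P_0\le P<2P_0$ and $KP\ge n/2$. We first fix a large absolute constant $\lambda$, and then take $m_0$ and $C$ large. In every case this ensures $P_0\le n/2$, so that $K\ge2$.

*Case 1: $g:=c-1\in[\frac1{4m},\frac78]$.* Take
$$R=1,\quad h=\lceil\log m\rceil,\quad q=\lceil4/g\rceil,\quad P_0=\lceil\lambda\sqrt m\,g^{-3/2}\rceil,\quad B=\lceil gP/4\rceil,\quad\ell=P-B.$$
Since $gP\ge\lambda\sqrt m\ge4h+4$, the traffic is at most
$$1+(B+\ell/q+2h+1)/P\le1+g.$$
We have $q\le5/g$, $B^2\ge\lambda^2m/(16g)$ and $g\le\gamma\le5g$. Therefore
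$$v\le\frac2{KB}+\frac2{mB}+\frac{8q}{B^2}\le\frac{16}{gn}+\frac2{mB}+\frac{640}{\lambda^2m}\le\frac1{4m}.$$
By (3), $T=O(\sqrt m\,\gamma^{-3/2})$. This is the required bound, because $2-c\ge1/8$.

*Case 2: $1\le c<1+\frac1{4m}$.* Put $g=\frac1{4m}$. Leave $\lceil gn\rceil$ workers idle, and apply the construction of Case 1 with this $g$ to the others. The traffic is at most $(1-g)(1+g)\le1$. The variance is at most $\frac1{4m}+2g<\frac1m$, and again $T=O(\sqrt m\,\gamma^{-3/2})$.

*Case 3: $\varepsilon:=2-c\in[0,\frac18)$.* Take $R=1$, $h=\lceil\log m\rceil$, $q=2$ and
$$P_0=\big\lceil\lambda\big(\sqrt{\varepsilon m}+(hm)^{1/3}\big)\big\rceil,\qquad\ell=\lceil2\varepsilon P\rceil+4h+2,\qquad B=P-\ell\ge P/2.$$
The traffic is at most $2-(\ell/2-2h-1)/P\le2-\varepsilon$. By (5),
$$v=O\Big(\frac1n+\frac1{mP}+\frac{\varepsilon P+h}{P^3}\Big)=O\Big(\frac1n+\frac1{\lambda m}\Big),$$
which is at most $1/m$. Put $u=\varepsilon^{3/2}\sqrt m$. Then $\varepsilon P=O(u+u^{2/3}h^{1/3})=O(u+h)$, so $T=O(u+\log m)$. This completes the upper bound in part (a).

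*Case 4: part (b) with $\delta=m^{-1/3}$.* Take
$$h=\lceil\tfrac13\log m\rceil,\quad R=4h,\quad\ell=q=2,\quad P_0=\lceil20Rm^{1/3}\rceil,\quad B=P-2R.$$
Then $B\ge18Rm^{1/3}$, $P\le42Rm^{1/3}$, $\phi\le m^{-1/3}/6$ and $\phi R\le1$. The traffic is at most
$$\frac{2B+2h+3R}{P}=2-\frac R{2P}\le2-\frac{m^{-1/3}}{84}.$$
In (5), the two terms containing $K$ total at most $5/n$, and the other four total at most $1/(10m)$. Finally, (3) gives $T\le\frac43\log m+O(\log\log m)$.

*Case 5: part (b) with $\delta>m^{-1/3}$.* Here the classical hybrid [6] suffices. Take $P_0=\lceil(\log m)/\delta\rceil$ and $h=\lceil\log(m/P)\rceil$. Then $2^h<2m/P\le K$.

Gather the sum of each whole lane, including its spare. Add these sums over sets of $2^h$ lanes in $h$ handshakes, and broadcast the resulting means within the lanes. This averages exactly over groups of at least $2^hP\ge m$ workers, so $v\le1/m$. The traffic is at most $2+h/P\le2+\delta$, and
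$$T\le2\lceil\log(P+1)\rceil+h\le\log m+\log(1/\delta)+O(\log\log m).\qquad∎$$

## Appendix C: Lower Bounds for Nonnegative Weights

A *path* is a sequence of transfers in increasing handshakes, each sent by the receiver of the previous one. It leads from the input of its first sender to the output of its last receiver. Its *weight* is the product of the coefficients along it. Worker $i$ also has an empty path, whose weight $w_i$ is the direct coefficient of $x_i$ in its output rule.

The entry $W_{ki}$ is the total weight of the paths from $i$ to $k$. Thus the paths leaving any input have total weight one, as do the paths reaching any output. By nonnegativity, the squared weights of all paths sum to at most $vn$.

For a transfer $e$, define:

- $\mu_e$, its *mass*, as the total weight of the paths through $e$;
- $a_e\in[0,1]$ as the total weight of the paths that begin with $e$;
- $b_e\in[0,1]$ as the total weight of the paths that end with $e$;
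- $u_e$ as the weight of the path consisting of $e$ alone.

The weight of a path through $e$ factors into a part before $e$ and a part after $e$, and any two such parts can be joined. Hence $a_eb_e=u_e\mu_e$.

**Proof of Lemma 4(i).** A path has at most $T$ transfers, so $\sum_e\mu_e\le Tn$. Hölder's inequality gives
$$\sum_ea_eb_e\le\sum_e(u_e\mu_e)^{2/3}\le\Big(\sum_eu_e^2\Big)^{1/3}\Big(\sum_e\mu_e\Big)^{2/3}\le\theta n. \tag{7}$$
Also $\sum_ea_e=\sum_eb_e=n-\sum_iw_i$, and $\sum_iw_i\le n\sqrt v\le\theta n$. There are at most $cn$ transfers, so
$$0\le\sum_e(1-a_e)(1-b_e)\le(c-2+3\theta)n. \tag{8}$$
This proves (i). ∎

**Proof of Lemma 4(ii).**

*Step 1: almost all workers are relays.* Call a worker *simple* if it sends exactly one transfer and receives exactly one. A worker that sends none or receives none has $W_{ii}=1$, so there are at most $vn$ such workers. Consequently at most $\zeta n$ workers send two or more, and at most $\zeta n$ receive two or more. So at most $3\zeta n$ workers are not simple, and together they receive at most $4\zeta n$ transfers.

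Call a simple worker $i$ a *relay* if it receives strictly before it sends and $w_i\le1/2$. At most $4vn$ workers have $w_i>1/2$.

A simple worker that violates the timing condition sends a multiple of its own input. If the receiver is simple, its row of $W$ has at most two nonzero entries, and hence squared norm at least $1/2$. There are at most $2vn$ such receivers. Thus at most $2vn+4\zeta n$ simple workers violate the timing condition.

In total, at most $13\zeta n$ workers are not relays, and they send at most $14\zeta n$ transfers. The transfers between relays form disjoint chains, each fed by a transfer from a non-relay. There are therefore at most $14\zeta n$ chains.

*Step 2: little mass is in motion.* Fix a handshake $t$, and call a relay *early* if it receives before $t$. Every other relay sends after $t$.

Consider the paths that use handshake $t$ and the paths that end at an early relay. These two families are disjoint, and all their members start at early relays or at non-relays. The weight of the second family equals the number of early relays. Hence the first has weight at most $13\zeta n$. Summing over $t$ gives
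$$\sum_e\mu_e\le13\zeta Tn. \tag{9}$$

*Step 3: a chain remembers its recent inputs.* At relay $j$, paths of total weight $1-w_j\in[\frac12,1]$ end with the incoming transfer. Paths of the same total weight begin with the outgoing transfer. All transfers incident to one chain therefore have the same mass $\mu\ge1/2$.

Number the relays along the chain. By the factorization above, the path along the chain from relay $i$ to relay $k>i$ has weight
$$(1-w_i)\,\frac{1-w_k}{\mu}\prod_{i<j<k}\Big(1-\frac{1-w_j}\mu\Big).$$
If $k-i\le\lceil\mu/2\rceil$, the product is at least $1/2$, so the weight is at least $1/(8\mu)$. A relay with at least $p$ predecessors in its chain thus has squared row norm at least
$$\min\Big\{\frac p{64\mu^2},\frac1{128\mu}\Big\}.$$

*Step 4: counting.* Take $p=\lfloor1/(100\zeta)\rfloor\ge1/(200\zeta)$ and $\mu_0=60\zeta T$. At most $0.13n$ workers are not relays, and at most $0.14n$ are among the first $p$ of a chain. By (9), at most $0.22n$ relays have $\mu>\mu_0$. At least half of the workers remain, so
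$$v\ge\frac12\min\Big\{\frac p{64\mu_0^2},\frac1{128\mu_0}\Big\}.$$
Thus either $T=\Omega(\zeta^{-3/2}v^{-1/2})$ or $T=\Omega(1/(\zeta v))$. Since $\zeta\ge v$, the second alternative implies the first. ∎

**Proof of Lemma 4(iii).** By Cauchy–Schwarz, $W$ has at least $n/v$ nonzero entries. We bound the number of input–output pairs joined by a path.

An output depends on at most $2^T$ inputs, which gives the first claim. A transfer in handshake $t$ depends on at most $2^{t-1}$ inputs and influences at most $2^{T-t}$ outputs. It therefore serves at most $2^{T-1}$ pairs.

Call $e$ a *pickup* if $a_e>1/2$, and a *delivery* if $b_e>1/2$. Each worker sends at most one pickup and receives at most one delivery. Call $e$ *special* in any of the following cases:

1. it is neither a pickup nor a delivery;
2. it is both;
3. it is a pickup whose sender received a delivery in an earlier handshake.

In cases 1 and 2 we have $(1-a_e)(1-b_e)+a_eb_e\ge1/4$. By (7) and (8), there are at most $4((c-2)_++4\theta)n$ such transfers.

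In case 3, let worker $i$ receive its delivery in handshake $t$ and send its pickup in handshake $t'>t$. Row $i$ of $W$ puts weight more than $1/2$ on at most $2^{t-1}$ entries. Column $i$ puts weight more than $1/2$ on at most $2^{T-t'}$ entries. One of these exponents is at most $T/2-1$, so the row or the column has squared norm at least $2^{-T/2}/2$. The squared norms of all rows and columns sum to at most $2vn$. Case 3 therefore occurs at most $4vn2^{T/2}$ times.

Multiplying these counts by $2^{T-1}$ gives $n$ times the last two terms of (6).

A path without special transfers consists of some pickups followed by some deliveries. Call the worker between the two parts the *turning worker*.

- Suppose all its deliveries occur after handshake $T/2$. The input and the number of pickups determine the turning worker. At most $2^{\lceil T/2\rceil}$ outputs are then possible.
- Otherwise all its pickups occur before handshake $T/2$. The output and the number of deliveries determine the turning worker. At most $2^{T/2}$ inputs are then possible.

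Such paths join at most $3(T+1)2^{T/2}n$ pairs, which proves (6). ∎

**Proof of the lower bounds in Theorem 1.** Apply Lemma 1(b) and then Lemma 4 with $v=2/m$, letting $c'$ decrease to $c$. Part (iii) gives $T\ge\log m-1$.

For (a), if $\gamma<1/200$, part (ii) gives $T=\Omega(\sqrt m\,\gamma^{-3/2})$. Otherwise $\gamma=\Theta(1)$, and part (i) gives $T=\Omega(\sqrt m\,(2-c)^{3/2})$. In both cases the claim follows.

For (b), we may assume $\delta<1$ and $T\le2\log m$, since otherwise we are done. Then $(c-2)_++4\theta=O(\delta\log m)$. One of the three terms in (6) is at least $m/6$. According to which one it is, $2^T$ is
$$\Omega\big(m^2/\log^2m\big),\qquad\Omega\big(m/(\delta\log m)\big)\qquad\text{or}\qquad\Omega\big(m^{4/3}\big).$$
Since $\delta\ge m^{-1/3}$, each of these is $\Omega(m/(\delta\log m))$. ∎

**Exact groups.** Suppose a scalar gossip protocol with traffic at most $2$ averages exactly in groups of size $g$, and $T<2\log g-1$. Each worker must first send by handshake $T+1-\log g$, and last receive no earlier than handshake $\log g$. This identifies $2n$ distinct transfers, so there are no others. Every path then consists of first sends followed by last receptions. The turning-worker count gives $g\le3(T+1)2^{T/2}$, so $T\ge2\log g-O(\log\log g)$.

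## Appendix D: Signed Weights

**Proof of Theorem 2.** Use the reduction in Appendix A, halving $\varepsilon$ to absorb its slack. It then suffices to consider a $\kappa$-stable scalar protocol with $T\ge1$, at most $(2-\varepsilon)n$ transfers and variance at most $v=2/m$.

Put $\xi=\varepsilon/10$. We may assume $4v\le\xi$, since otherwise the claim follows from $T\ge1$ by enlarging $a(\varepsilon)$.

*Step 1: two conservation laws.* Let $z$ be the vector of transfers. Write the protocol as
$$z=Az+Vx,\qquad y=Ez+\operatorname{diag}(w)x.$$
Set $J=(I-A)^{-1}$, $Z=JV$ and $H=EJ$. Then $z=Zx$, $HA=H-E$ and $W=HV+\operatorname{diag}(w)$. We have $J_{ee}=1$, and an off-diagonal entry $J_{e'e}$ vanishes unless $e'$ is strictly later than $e$. Stability gives
$$|J_{e'e}|\le\kappa,\qquad|H_{ke}|\le\kappa,\qquad\sum_e|H_{ke}|\le\kappa T.$$

Let $\mathrm{out}(r)$ and $\mathrm{in}(r)$ be the transfers sent and received by worker $r$. Substituting the rule for each outgoing transfer gives
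$$\sum_{e\in\mathrm{out}(r)}H_{ke}z_e=\sum_{e\in\mathrm{in}(r)}(HA)_{ke}z_e+(HV)_{kr}x_r.$$
This yields a form of Tellegen's identity for linear networks:
$$\sum_{e\in\mathrm{out}(r)}H_{ke}z_e-\sum_{e\in\mathrm{in}(r)}H_{ke}z_e=W_{kr}x_r-\mathbb 1[k=r]\,y_r. \tag{10}$$

Let $\chi_{re}$ be $1$ on $\mathrm{out}(r)$, $-1$ on $\mathrm{in}(r)$, and $0$ elsewhere. Define $G_{re}=\chi_{re}\sum_kH_{ke}$ and $Q_{re}=-\chi_{re}H_{re}$. Summing (10) over $k$, and separately taking $k=r$, gives
$$GZ=I-W,\qquad QZ=W-\operatorname{diag}(W_{11},\dots,W_{nn}). \tag{11}$$
The first identity requires about $n$ large directions in the space of transfers. We will show that the second requires about $n$ small ones.

*Step 2: discarding exceptional workers.* Put $D=4/\xi$, $\Lambda=4D\kappa$ and
$$\tau_0=\frac1{2D^2\kappa^2},\qquad\rho_i=(\tau_i/\Lambda)^{1/\xi},\qquad\tau_{i+1}=\frac{\rho_i}{2\Lambda^2}.$$
The matrix $E$ has at most $2n$ nonzero entries. So for some $i<\lceil2/\xi\rceil$, at most $\xi n$ of them have magnitude in $(\tau_{i+1},\tau_i)$. Write $\tau=\tau_i$, $\tau'=\tau_{i+1}$ and $\rho=\rho_i$. Then $\rho\ge(2\kappa)^{-a'}$, where $a'$ depends only on $\varepsilon$.

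Let $U$ be the set of workers $r$ such that:

- at most $D$ transfers are incident to $r$;
- row $r$ of $G$ has $\ell_1$ norm at most $2\kappa T/\xi$;
- $|W_{rr}|\le1/2$;
- no $|E_{re}|$ lies in $(\tau',\tau)$.

The degrees sum to at most $4n$, and the $\ell_1$ norms of the rows of $G$ sum to at most $2\kappa Tn$. Each condition therefore excludes at most $\xi n$ workers, and $|U|\ge(1-4\xi)n$.

A subscript $U$ denotes restriction to these rows. Each column of $G$ has at most two nonzero entries, so $\|G_U\|_{\rm op}\le3\kappa T/\xi$.

*Step 3: most singular values of $Q_U$ are not small.* Fix $r\in U$. For $x=\mathbf1$, (11) gives $(Qz)_r=1-W_{rr}\ge1/2$. Also $|z_e|\le\kappa$ and $|H_{re}|\le D\kappa\max_{e'}|E_{re'}|$. Hence $\max_e|E_{re}|\ge\tau_0\ge\tau$.

Let $\pi(r)$ be a latest incoming transfer with $|E_{r,\pi(r)}|\ge\tau$, and let $t_r$ be its handshake. All strictly later entries in row $r$ of $E$ have magnitude at most $\tau'$.

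Define $\widetilde Q_{re}$ to be $Q_{re}$ for transfers before handshake $t_r$, $E_{re}$ for transfers in handshake $t_r$, and zero for later transfers. From $H=EJ$ we get $|\widetilde Q_{re}-Q_{re}|\le D\kappa\tau'$. Both matrices are supported on incident pairs, so they have at most $D$ nonzero entries per row and two per column. Consequently
$$\|\widetilde Q_U\|_{\rm op}\le\Lambda,\qquad\|\widetilde Q_U-Q_U\|_{\rm op}\le\Lambda^2\tau'=\rho/2.$$

Consider the square submatrix of $\widetilde Q_U$ with columns $\pi(r)$, $r\in U$. For $r\ne r'$, its entry $(r,\pi(r'))$ can be nonzero only if $r$ sends $\pi(r')$ and $t_{r'}<t_r$. Ordered by $t_r$, the submatrix is triangular, and its determinant has magnitude at least $\tau^n$.

If more than $\xi n$ of its singular values were below $\rho$, the determinant would have magnitude below $\rho^{\xi n}\Lambda^n=\tau^n$. Adding columns does not decrease singular values. By Weyl's inequality, $Q_U$ therefore has at least $(1-5\xi)n$ singular values of size at least $\rho/2$.

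*Step 4: counting dimensions.* Let $\Pi$ be the orthogonal projection onto the span of the corresponding right singular vectors. By (11),
$$\|\Pi Z\|_F\le\frac2\rho\|Q_UZ\|_F\le\frac2\rho\sqrt{vn}.$$
There are at most $(2-\varepsilon)n$ transfers, so $I-\Pi$ has rank at most $(1-5\xi)n$. Again by (11),
$$I_U-G_U(I-\Pi)Z=W_U+G_U\Pi Z.$$
The matrix $I_U$ has at least $(1-4\xi)n$ singular values equal to one. By the Eckart–Young theorem, the left side has Frobenius norm at least $\sqrt{\xi n}$. Therefore
$$\sqrt\xi\le\sqrt v\Big(1+\frac{6\kappa T}{\xi\rho}\Big)\le\frac{7\kappa T\sqrt v}{\xi\rho}.$$
Substituting $v=2/m$ and $\rho\ge(2\kappa)^{-a'}$ proves the theorem. ∎

**Proof of Proposition 1.** Put $g=c-1$, and let $P$ be the least power of two with $gP\ge4\log n+4$. Run Algorithm 1 with
$$K=n/P,\quad h=\log K,\quad R=1,\quad B=\lceil gP/4\rceil,\quad q=\ell=P-B.$$
By (3) and (4), it takes $O(\log n)$ handshakes and has traffic at most $1+g$. There are no spares. After step 3, every leader holds the mean $z_0$ of all base inputs.

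Change two rules, using a large number $B'$. Relays now update $z\leftarrow z+(x-z)/B'$. When the carrier returns, the leader replaces it by $z_0+\frac{B'}B(z-z_0)$. Equal inputs are still returned unchanged. The sum is still preserved, because $B'(z-z_0)$ equals the sum of $x-y$ over the relays of the lane.

As $B'\to\infty$, the relay outputs tend to $z_0$, and the base outputs tend to
$$z_0+\frac1{KB}\sum_{\text{relays }i}(x_i-z_0).$$
All limiting coefficients have magnitude $O(1/(g^2n))$. For a sufficiently large finite $B'$, the variance is therefore $O(1/(g^4n))$. Lemma 1(a) completes the proof. ∎
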